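# THE NUMBER OF KNOTS OF A TOTAL VARIATION ESTIMATE AND THE INTRINSIC VOLUMES OF THE TOTAL VARIATION BALL

Claude

*Autonomous unpublished manuscript*

Least squares estimation of a function of one variable under a bound on its total variation is studied for Gaussian errors. The estimate is a step function, and we ask for the distribution of its number of knots. This leads to the intrinsic volumes of the total variation ball, all of which are calculated. The $j$th exceeds that of the monotone class by a factor of order $j^{1/2}\omega^j$, where $\omega\tanh\omega=1$. In the white noise model we obtain the exact law of the estimate for a constant regression function. At a fixed noise level, we find the exact tail asymptotics of the number of knots for every regression function in the ball. For regression with $n$ observations we give explicit bounds for the number of knots and for the risk. For fixed radius and error variance, we determine the first two terms of the minimax regret under logarithmic loss.

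*Key words and phrases.* Total variation, variable knot splines, intrinsic volumes, white noise model, minimax regret.

**1. Introduction.** In this paper we study the number of knots of the piecewise constant locally adaptive regression spline of Mammen and van de Geer (1997). We observe

$$Y_i=m_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $n\ge2$, the points $x_1<\dots<x_n$ are nonrandom, and the errors are independent $N(0,\sigma^2)$. Let $\hat m_\lambda$ minimize $\sum(Y_i-m(x_i))^2+\lambda\,\mathrm{TV}(m)$, and let $\tilde m_\tau$ be the least squares estimate under the restriction $\mathrm{TV}(m)\le\tau$. These are two parametrizations of one family of step functions. Their jump points will be called knots. We also consider the white noise model

$$dY(t)=m_0(t)\,dt+n^{-1/2}\sigma\,dW(t),\qquad 0\le t\le1, \tag{1.2}$$

in which $\tilde m_\tau$ maximizes $\int m\,dY-\frac12\int m^2$ under the same restriction.

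Mammen and van de Geer point to Tsirel'son (1982, 1985, 1986) for the fact that the estimate is a spline in (1.2) as well. There the number of knots is finite but has no deterministic bound, and it is natural to ask for its distribution.

Every choice of knots and of signs for the jumps determines a face of the ball $\{\mathrm{TV}(m)\le\tau\}$. The total weight of the $j$-dimensional faces is the $j$th intrinsic volume of the ball. Our main result is a formula for all these volumes. It involves the positive number

$$\omega=1.19967\ldots,\qquad \omega\tanh\omega=1 .$$

Throughout we write

$$a=\tau\sqrt n/\sigma,\qquad D=(\omega a)^{2/3}. \tag{1.3}$$

For fixed $n,\sigma,\tau$ and $\mathrm{TV}(m_0)\le\tau$, the probability of $j+1$ knots in (1.2) will turn out to be asymptotic to an explicit constant times $j^{-1}(eD/j)^{3j/2}$. In (1.1), for fixed $\sigma$ and $\tau$, the minimax regret of the centered ball is $\frac32D-\frac16\log n+O(\sqrt{\log n})$. At the level of leading terms, total variation $\tau$ is as complex as monotonicity with total increase $\omega\tau$.

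The closest earlier work concerns monotone functions. Gao and Vitale (2001) and Gao (2003) calculated the intrinsic volumes of monotone classes, and we follow their plan of summing over the faces of approximating polytopes. Equivalent formulas for Brownian convex hulls are in Eldan (2014) and Kabluchko and Zaporozhets (2016). The latter paper also gives all intrinsic volumes of Lipschitz balls and the first intrinsic volume of the total variation ball. As far as we know, no formula for the higher ones was available. For monotone functions the angles at the faces are probabilities for one barrier, which can be found combinatorially. Here there are two barriers. We deal with them by restricting the knots to a Poisson grid. That observation at Poisson times gives tractable exit problems is known from fluctuation theory [see Albrecher, Ivanovs and Zhou (2016)].

The connection between Gaussian likelihoods and intrinsic volumes is due to Tsirel'son; see also Vitale (1996). Mourtada (2023) related it to minimax regret, which he determined for general convex sets up to constant factors. The estimate is the derivative of a taut string. For Brownian taut strings on long intervals, a law of large numbers and a renewal structure were found by Lifshits and Setterqvist (2015) and Schertzer (2018), respectively. The expected number of pieces equals the degrees of freedom [Tibshirani and Taylor (2011)]. The rate $n^{-2/3}$ for the squared error goes back to Mammen and van de Geer. The later bounds for this rate that we know contain unspecified constants or logarithmic factors [see Guntuboyina, Lieu, Chatterjee and Sen (2020) and Ortelli and van de Geer (2021)].

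Section 2 contains the geometric results and Section 3 the statistical ones. Some numerical values are given in Section 4, and the proofs are in Section 5. Splines of higher order and non-Gaussian errors are not treated.

**2. Faces and intrinsic volumes.** Let $P$ be a polytope in a Euclidean space. The external angle $\gamma(F)$ at a face $F$ is the probability that a standard normal vector in the subspace orthogonal to $F$ lies in the normal cone at $F$. We count $P$ itself as a face. The intrinsic volumes and their normalized versions are

$$V_j(P)=\sum_{\dim F=j}\mathrm{vol}_j(F)\gamma(F),\qquad v_j(P)=(2\pi)^{-j/2}V_j(P).$$

They are increasing in $P$, homogeneous of degree $j$ and independent of the surrounding space [Schneider (2014)]. For a convex set in a Hilbert space one takes the supremum over the polytopes which it contains.

The following identity is classical [see Hadwiger (1975) and Tsirel'son (1985)].

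PROPOSITION 1. *Let $y$ be $N(\theta,I)$ and let $\hat\theta$ be its projection onto $P$. Let $N$ be the dimension of the face which has $\hat\theta$ in its relative interior, and put $\Lambda=\exp\{\frac12\|y-\theta\|^2-\frac12\|y-\hat\theta\|^2\}$. Then*

$$E[\Lambda\,1\{N=j\}]=v_j(P).$$

*If $\theta\in P$, then $\Lambda\ge1$ and $\Pr(N=j)\le v_j(P)$.*

PROOF. The points which project into the relative interior of $F$ are the orthogonal sums $y=f+r$, with $f$ in this relative interior and $r$ in the normal cone. The density of $y$, multiplied by $\Lambda$, is the standard normal density at $r$. Integrate over $f$ and $r$ and sum over $F$. □

Now let $\|\cdot\|$ be the norm of $L_2[0,1]$, and put

$$\mathscr B=\Big\{f:\int f=0,\ \mathrm{TV}(f)\le1\Big\},\qquad \chi_t=1_{[t,1]}-(1-t).$$

For a finite grid $T\subset(0,1)$, let $H_T$ be the span of the $\chi_t$, $t\in T$. Then $\mathscr B_T=\mathscr B\cap H_T$ is the convex hull of the functions $\pm\chi_t$, $t\in T$. Its proper faces of dimension $j$ are the simplices with vertices $s_1\chi_{t_1},\dots,s_{j+1}\chi_{t_{j+1}}$, where $t_1<\dots<t_{j+1}$ are in $T$ and $s_i=\pm1$.

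We write $v_j=v_j(\mathscr B)$, and $b_j$ for the volume of the unit ball of $\mathbf R^j$. The formula of Tsirel'son (1985), applied to $\mathscr B$, says that

$$j!\,b_j\,v_j=E\,\mathrm{vol}_j\big(\mathrm{conv}\{\pm B(t):0\le t\le1\}\big), \tag{2.1}$$

where $B$ is a Brownian bridge in $\mathbf R^j$. The same holds for $\mathscr B_T$ with $t$ restricted to $T$. By dominated convergence,

$$v_j(\mathscr B_T)\le v_j,\quad\text{and}\quad v_j(\mathscr B_T)\to v_j\ \text{ as the mesh of $T$ tends to }0. \tag{2.2}$$

Let $Z$ be standard normal, and put

$$h(u)=(u\tanh u)'=\tanh u+u\operatorname{sech}^2u,\qquad \bar h(u)=(u\coth u)'.$$

THEOREM 2. *For every $j\ge0$,*

$$V_j(\mathscr B)=\frac{b_{j+1}}{2\,j!}\,I_j,\qquad\text{that is,}\qquad v_j=\frac{I_j}{j!\,E|Z|^{j+2}}, \tag{2.3}$$

*where*

$$I_j=\int_0^\infty\big[h(u)+2ju\operatorname{sech}^2u\big]\,h(u)^{j-1}\operatorname{sech}^2u\,du. \tag{2.4}$$

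The factor $b_{j+1}/(2\,j!)$ is the $j$th intrinsic volume of the set of nondecreasing functions in $\mathscr B$ [Gao (2003)]. So $I_j$ is the exact price for allowing jumps in both directions. By (2.1), the theorem also gives the expected volume of the symmetric convex hull of a Brownian bridge in every dimension.

The function $h$ is maximal at $\omega$, and its maximal value is again $\omega$. This has the following consequences, where $\Psi(a)=\sum_jv_ja^j$ and $c_0=\operatorname{sech}^3\omega$.

COROLLARY 3. *With $D=(\omega a)^{2/3}$, for all $j\ge0$ and $a>0$,*

$$I_j\le(j+1)\omega^j,\qquad \Psi(a)\le e^{3D/2}. \tag{2.5}$$

*As $j\to\infty$,*

$$I_j\sim2c_0\sqrt{\pi j}\,\omega^j,\qquad v_j\sim c_0\,j^{-1}\omega^j(e/j)^{3j/2}, \tag{2.6}$$

*and as $a\to\infty$,*

$$\Psi(a)\sim c_0\,(4\pi/3D)^{1/2}e^{3D/2}. \tag{2.7}$$

The calculation also shows how the weight $v_j$ is distributed over the faces. Put $p=j+1$. A step function with $p$ jumps of signs $s_1,\dots,s_p$ has pieces numbered $0,\dots,p$. Pieces $0$ and $p$ are boundary pieces. An inner piece $i$ is monotone if $s_i=s_{i+1}$, and a local extreme otherwise. We mark exactly one piece.

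For $u>0$, assign to piece $i$ the measure $\mu_{i,u}$ on $(0,\infty)$ whose transform $\int e^{-\kappa^2\ell/2}\mu_{i,u}(d\ell)$, $\kappa>0$, is given in Table 1.

TABLE 1

| Piece | Unmarked | Marked |
|---|---|---|
| boundary | $\kappa^{-1}u\tanh\kappa u\,\operatorname{sech}\kappa u$ | $\operatorname{sech}\kappa u$ |
| monotone | $[h(\kappa u)+\bar h(\kappa u)]/(2\kappa)$ | $0$ |
| local extreme | $[h(\kappa u)-\bar h(\kappa u)]/(2\kappa)$ | $4\kappa/\sinh2\kappa u$ |

With counting measure on the signs and on the index of the marked piece, define

$$dM_j=\tfrac12\,du\prod_{i=0}^pe^{-\ell_i/2}\mu_{i,u}(d\ell_i),\qquad L=\ell_0+\dots+\ell_p. \tag{2.8}$$

PROPOSITION 4. *The measures in Table 1 exist, and $M_j$ has total mass $I_j$. Under $M_j/I_j$, the variable $L$ is $\chi^2_{j+3}$ and is independent of the vector formed by $u/\sqrt L$, the signs and the ratios $\ell_i/L$.*

Draw a configuration from $M_j/I_j$. Independently, draw $(d_1,\dots,d_p)$ uniformly from the simplex $\{d_i\ge0,\sum d_i=1\}$. We define

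$$t_i=\frac{\ell_0+\dots+\ell_{i-1}}L,\qquad U_j=\frac u{\sqrt L},\qquad f_j=\sum_{i=1}^ps_id_i\chi_{t_i}. \tag{2.9}$$

Thus $f_j$ is a random step function with $j+1$ knots and total variation 1.

**3. Knots, risk and regret.** We begin with the white noise model. Put

$$\theta=\frac{\sqrt n}\sigma\Big(m_0-\int m_0\Big),\qquad \hat\theta=\frac{\sqrt n}\sigma\Big(\tilde m_\tau-\int\tilde m_\tau\Big),$$

and let $K$ be the number of knots of $\tilde m_\tau$. The level $\int\tilde m_\tau=\int dY$ is independent of $\hat\theta$.

THEOREM 5. *Assume (1.2) with $\tau>0$ and $\mathrm{TV}(m_0)\le\tau$.*

(i) *If $m_0$ is constant, then for all Borel sets $A\subset L_2[0,1]$,*

$$\Pr(\hat\theta\in A)=\sum_{j\ge0}v_ja^j\,E\Big[1_A(af_j)\exp\big(-aU_j-\tfrac12a^2\|f_j\|^2\big)\Big].$$

*The $j$th term is the contribution of the event $K=j+1$.*

(ii) *For every $j\ge0$ we have $\Pr(K=j+1)\le v_ja^j$. As $j\to\infty$ with $n,\sigma,\tau$ and $m_0$ fixed,*

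$$\Pr(K=j+1)\sim e^{-\|\theta\|^2/2}\,v_ja^j\sim c_0\,e^{-\|\theta\|^2/2}\,j^{-1}(eD/j)^{3j/2}.$$

(iii) *In the same limit, conditionally on $K=j+1$, the proportion of pieces which are local extremes tends in probability to $(\omega^2-1)/2$.*

So the regression function enters the tail only through a constant factor. We turn now to (1.1) and write $\|g\|_n^2=n^{-1}\sum g(x_i)^2$.

THEOREM 6. *Assume (1.1) with $\tau>0$ and $\mathrm{TV}(m_0)\le\tau$.*

(i) *The number $K$ of knots of $\tilde m_\tau$ satisfies $\Pr(K>j)\le(eD/j)^{3j/2}$ for integers $j\ge D$. Moreover,*

$$EK\le1+e^{2/3}D,\qquad E\|\tilde m_\tau-m_0\|_n^2\le\frac{\sigma^2}n\big(1+e^{2/3}D\big).$$

(ii) *For every nonrandom $\lambda>0$, with $\beta=e\omega\sigma\sqrt n/\lambda$,*

$$E\|\hat m_\lambda-m_0\|_n^2\le\frac{2\lambda\tau}{3n}+\frac{\sigma^2}{3n}\Big[\beta^2+2\log(1+\sqrt{2\pi}\,\beta)+5\Big].$$

The risk bound in (i) is at most $2.2\,(\sigma^2\tau/n)^{2/3}+\sigma^2/n$. The bound in (ii) has the same leading term for $\lambda=(e^2\omega^2\sigma^4n/\tau)^{1/3}$. We do not claim that this constant is the best possible.

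For prediction under logarithmic loss we do obtain the sharp constant. Let $\varphi_m$ be the density of $(Y_1,\dots,Y_n)$ when $m_0=m$, and let $\mathscr M$ be the class of $m$ with $\mathrm{TV}(m)\le\tau$ and $\sum m(x_i)=0$. A sequential forecaster corresponds to a density $q$ on $\mathbf R^n$, and the minimax regret is

$$\mathscr R_n=\inf_q\ \sup_{y\in\mathbf R^n}\ \sup_{m\in\mathscr M}\ \log\frac{\varphi_m(y)}{q(y)} .$$

THEOREM 7. *We always have $\mathscr R_n\le\frac32D$. For $D\ge1$,*

$$\mathscr R_n=\tfrac32D-\tfrac12\log D+O\big(1+\tau\sigma^{-1}\sqrt{\log n}\big),$$

*with an absolute constant in the remainder. In particular, for fixed $\tau,\sigma>0$,*

$$\mathscr R_n=\tfrac32(\omega\tau/\sigma)^{2/3}n^{1/3}-\tfrac16\log n+O\big(\sqrt{\log n}\big).$$

Some restriction on the level of $m$ is needed for a finite regret. If the average of the $m(x_i)$ may range over an interval of length $c$, then $\log(1+c\sqrt{n/2\pi}/\sigma)$ has to be added.

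**4. Some numerical values.** For small $j$ the integral (2.4) can be evaluated by partial integration. With $S=\operatorname{sech}^2$, one uses $(S^i)''=4i^2S^i-2i(2i+1)S^{i+1}$.

| $j$ | $I_j$ | Value of $I_j$ | $v_j$ |
|---|---|---|---|
| 0 | $1$ | 1 | 1 |
| 1 | $2\log2$ | 1.3863 | 0.8687 |
| 2 | $\frac29\pi^2-\frac13$ | 1.8599 | 0.3100 |
| 3 | $\frac{18}5\zeta(3)-\frac83\log2-\frac1{30}$ | 2.4457 | 0.0639 |

The value $v_1$ is the mean of the Kolmogorov distribution, as (2.1) requires. The case $j=2$ shows that the symmetric convex hull of a planar Brownian bridge has expected area $2\pi^3/27-\pi/9$.

The constants in Section 3 are $c_0\approx0.1686$, $(\omega^2-1)/2\approx0.2196$, $(e\omega)^{2/3}\approx2.1991$ and $\frac32\omega^{2/3}\approx1.6936$.

**5. Proofs.**

*Proof of Theorem 2 and Proposition 4.*

*Step 1: the weight of one face.* We work on an interval $[0,L]$, with $\chi_t=1_{[t,L]}-(1-t/L)$. This multiplies $v_j$ by $L^{j/2}$. The scalar products $\langle\chi_t,\chi_{t'}\rangle$ are the covariances of a Brownian bridge $B$ on $[0,L]$.

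Let $F$ be a proper face of $\mathscr B_T$ with $p=j+1$ knots $t_i$ and signs $s_i$. Put $t_0=0$, $t_{p+1}=L$, $s_0=s_{p+1}=0$ and $\ell_i=t_{i+1}-t_i$. Let $\Gamma$ be the Gram matrix of the $\chi_{t_i}$. The finite-dimensional densities of $B$ show that

$$\det\Gamma=\frac1L\prod_{i=0}^p\ell_i,\qquad Q:=s^{\top}\Gamma^{-1}s=\sum_{i=0}^p\frac{(s_{i+1}-s_i)^2}{\ell_i}.$$

The point $f^*$ of the affine hull of $F$ which is nearest to $0$ has norm $Q^{-1/2}$. The convex hull of $F$ and $0$ has volume $(\det\Gamma)^{1/2}/p!$. Hence

$$\mathrm{vol}_j(F)=(Q\det\Gamma)^{1/2}/j!.$$

A vector $r\in H_T$ is orthogonal to $F$ if all $s_i\langle r,\chi_{t_i}\rangle$ have the same value $u=\langle r,f^*\rangle$. It lies in the normal cone if, in addition, $|\langle r,\chi_t\rangle|\le u$ for all $t\in T$. These are the conditions of Proposition 3 in Mammen and van de Geer (1997).

For standard normal $r$ in the orthogonal subspace, $u$ is $N(0,1/Q)$. Given $u$, the variables $\langle r,\chi_t\rangle$ are distributed as the $B(t)$ under the condition that $B(t_i)=s_iu$ for all $i$. Write $\phi_\ell$ for the $N(0,\ell)$ density. It follows that $(2\pi)^{-j/2}\mathrm{vol}_j(F)\gamma(F)$ is the total mass of the measure on $u>0$ given by

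$$\nu_F(du)=\frac{Q}{j!}\sqrt{\frac{2\pi}L}\ \prod_{i=0}^p\ell_i\,\phi_{\ell_i}\big((s_{i+1}-s_i)u\big)\ \Pr\big(|B|\le u\text{ on }T\ \big|\ B(t_i)=s_iu\text{ for all }i\big)\,du. \tag{5.1}$$

*Step 2: a Poisson grid.* Let $T$ be a Poisson process of rate $\rho$. We use the Mecke formula [Last and Penrose (2018), Chapter 4]. It says that an expected sum over $t_1<\dots<t_p$ in $T$ equals an integral with respect to $\rho^pdt_1\cdots dt_p$, in which the remaining points again form a Poisson process.

For a given path $B$, the probability that no Poisson point falls in $\{|B|>u\}$ is $\exp(-\rho\int1\{|B|>u\})$. Given the values $B(t_i)$, the pieces of $B$ are independent. Piece $i$ therefore contributes the factor $k_{\ell_i}(s_iu,s_{i+1}u)$, where $k_\ell$ is the transition density of Brownian motion killed at rate $\rho$ outside $[-u,u]$.

Next expand the sum $Q$ in (5.1). In its $i$th term the factor $\ell_i$ is replaced by $(s_{i+1}-s_i)^2$, which equals $1$, $0$ or $4$. This is the marked piece. We distribute $\rho^p$ by giving $\rho$ to each inner piece and $\sqrt{2\rho}$ to each boundary piece, which leaves a factor $\frac12$.

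Accordingly, let $\mu^\rho_{i,u}$ have density $\ell\,k_\ell(s_iu,s_{i+1}u)$ if the piece is unmarked, and $(s_{i+1}-s_i)^2k_\ell(s_iu,s_{i+1}u)$ if it is marked, multiplied in both cases by its share $\rho$ or $\sqrt{2\rho}$. Define $M_j^\rho$ by (2.8) with these measures. The change of variables from $(t_1,\dots,t_p,L)$ to $(\ell_0,\dots,\ell_p)$ has Jacobian 1. So, for nonnegative functions $g$ of $u$, the signs and the lengths,

$$\int_0^\infty e^{-L/2}\sqrt{\frac L{2\pi}}\ E\Big[\sum_F\int g\,d\nu_F\Big]dL=\frac1{j!}\int g\,dM_j^\rho, \tag{5.2}$$

where the sum runs over the proper faces of dimension $j$.

*Step 3: the transforms.* Put $G=\int_0^\infty e^{-\kappa^2\ell/2}k_\ell\,d\ell$ and $\eta=(\kappa^2+2\rho)^{1/2}$. By the Feynman–Kac formula, $G$ is the Green function of

$$-\tfrac12\,d^2/dx^2+\tfrac12\kappa^2+\rho\,1\{|x|>u\}.$$

The functions $G(x,u)\pm G(x,-u)$ are multiples of $\cosh\kappa x$ and $\sinh\kappa x$, respectively, on $[-u,u]$. They are multiples of $e^{-\eta x}$ for $x>u$, and their derivatives jump by $-2$ at $u$. This gives

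$$G(u,u)+G(u,-u)=\frac2{\eta+\kappa\tanh\kappa u},\qquad G(u,u)-G(u,-u)=\frac2{\eta+\kappa\coth\kappa u},$$

$$G(0,u)=\frac{\operatorname{sech}\kappa u}{\eta+\kappa\tanh\kappa u}.$$

Multiplication of $k_\ell$ by $\ell$ corresponds to the operator $\mathcal D=-\kappa^{-1}\partial/\partial\kappa$. As $\rho\to\infty$, we have $\sqrt{2\rho}\,G(0,u)\to\operatorname{sech}\kappa u$ and

$$\begin{aligned}
\rho\,\mathcal D[G(u,u)+G(u,-u)]&=\frac{2\rho\,[h(\kappa u)/\kappa+1/\eta]}{(\eta+\kappa\tanh\kappa u)^2}\to\frac{h(\kappa u)}\kappa,\\
\rho\,\mathcal D[G(u,u)-G(u,-u)]&=\frac{2\rho\,[\bar h(\kappa u)/\kappa+1/\eta]}{(\eta+\kappa\coth\kappa u)^2}\to\frac{\bar h(\kappa u)}\kappa,\\
4\rho\,G(u,-u)&=\frac{8\rho\kappa/\sinh2\kappa u}{(\eta+\kappa\tanh\kappa u)(\eta+\kappa\coth\kappa u)}\to\frac{4\kappa}{\sinh2\kappa u},\\
\frac{\mathcal DG(0,u)}{G(0,u)}&=\frac{u\tanh\kappa u}\kappa+\frac{h(\kappa u)/\kappa+1/\eta}{\eta+\kappa\tanh\kappa u}\to\frac{u\tanh\kappa u}\kappa .
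\end{aligned}$$

These limits give Table 1. By the continuity theorem for Laplace transforms, the measures $\mu_{i,u}$ exist and $e^{-\ell/2}\mu_{i,u}^\rho\to e^{-\ell/2}\mu_{i,u}$ weakly. The limits have no atom at $0$, because their transforms vanish as $\kappa\to\infty$.

To integrate over $u$, take $\kappa=1$ and $\rho\ge1$, and use $2\rho\le\eta^2$ and $h\le2$. The masses of the two types of unmarked inner pieces add up to at most 3. A marked boundary piece has mass at most $\operatorname{sech}u$, and an unmarked one at most $(u\tanh u+3/\eta)\operatorname{sech}u$. A marked local extreme has mass at most $\min(4/\sinh2u,\,2\eta)$. The product of this minimum with $(u\tanh u+3/\eta)^2$ is bounded.

Hence the density of $u$ under $M_j^\rho$ is at most $C_j(1+u)\operatorname{sech}^2u$, where $C_j$ does not depend on $\rho$. By dominated convergence,

$$M_j^\rho\to M_j\quad\text{weakly, with convergence of the total masses.} \tag{5.3}$$

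*Step 4: the total mass.* Put $S=\operatorname{sech}^2u$. Summing Table 1 at $\kappa=1$ over signs and marks, we find that $u$ has density

$$2uS\tanh u\,(h+juS)\,h^{j-1} \tag{5.4}$$

under $M_j$. Now

$$h'=2S(1-u\tanh u),\qquad (uS)'=S(1-2u\tanh u). \tag{5.5}$$

So the integrand in (2.4) exceeds (5.4) by $(uSh^j)'$, whose integral is zero. Thus $M_j$ has mass $I_j$.

Take $g=1$ in (5.2). The sum over $F$ equals $v_j(\mathscr B_T)$ unless $T$ has exactly $j$ points, in which case it vanishes. By (2.2), its expectation is bounded by $L^{j/2}v_j$ and tends to this value. The left-hand side of (5.2) therefore tends to

$$v_j\int_0^\infty L^{(j+2)/2}\frac{e^{-L/2}}{\sqrt{2\pi L}}\,dL=v_j\,E|Z|^{j+2}.$$

The right-hand side tends to $I_j/j!$. Since $E|Z|^{j+2}=2(2\pi)^{j/2}/b_{j+1}$, both forms of (2.3) follow.

Finally, each nonzero entry of Table 1 is $\kappa^{-\alpha}$ times a function of $\kappa u$. For each choice of the mark, the exponents $\alpha$ of the pieces add up to $j+2$. Taking $du$ into account, the measure $e^{L/2}M_j$ is homogeneous of degree $(j+3)/2$ under $(\ell,u)\mapsto(c\ell,\sqrt c\,u)$. It is therefore the product of $L^{(j+1)/2}dL$ and a measure on the scale-free variables. This proves the last statement of Proposition 4. □

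*Proof of Corollary 3.* By (5.5), $h$ increases up to $\omega$ and decreases afterwards. Furthermore,

$$h(\omega)=\omega^{-1}+\omega(1-\omega^{-2})=\omega,\qquad(\log h)''(\omega)=-2\operatorname{sech}^2\omega .$$

Laplace's method in (2.4) gives the first part of (2.6). The second follows from Stirling's formula, which also yields $E|Z|^{j+2}\sim\sqrt2\,j\,(j/e)^{j/2}$.

The function $j\mapsto\frac32j\log(eD/j)$ is concave. It has maximum $\frac32D$ at $j=D$, with second derivative $-3/(2D)$. So Laplace's method for sums gives (2.7).

Since $\int S=1$ and $2\int uS^2=(4\log2-1)/3<1$, we have $I_j\le(j+1)\omega^j$. Hence $v_j\le\omega^j/(j!\,E|Z|^j)$. Stirling's lower bound for the gamma function gives, for $j\ge1$,

$$E|Z|^j\ge(2/e)^{1/2}\big((j+1)/e\big)^{j/2}\ge(j/e)^{j/2}.$$

Therefore $v_ja^j\le(eD/j)^{j/2}D^j/j!\le e^{D/2}D^j/j!$. The last bound also holds for $j=0$, and summation completes the proof of (2.5). □

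*Proof of Theorem 5.* The function $\hat\theta$ maximizes $\langle\theta,f\rangle+\int f\,dW-\frac12\|f\|^2$ over the compact set $a\mathscr B$. Here $\int f\,dW=\int B\,df$ with the Brownian bridge $B(t)=\int\chi_t\,dW$. Uniform approximation of $B$ by smooth functions vanishing at 0 and 1 shows that the criterion is continuous on $a\mathscr B$. It is strictly concave, so $\hat\theta$ is unique.

Let $\hat\theta_T$ be the maximizer over $a\mathscr B_T$. Projection onto $H_T$ is averaging over the cells of $T$, which does not increase total variation. So the sets $a\mathscr B_T$ approximate $a\mathscr B$, and $\hat\theta_T\to\hat\theta$ as the mesh tends to 0.

Let $\theta_T$ be the projection of $\theta$ onto $H_T$, and put $a_0=\mathrm{TV}(\theta)\le a$. Then $\hat\theta_T$ is the projection onto $a\mathscr B_T$ of a vector $y$ with law $N(\theta_T,I)$. Suppose that $y=f+r$, with $f\in aF$ for a proper face $F$ and $r$ in the normal cone. With $u$ as in Step 1, we have $\langle r,f\rangle=au$ and $|\langle r,\theta_T\rangle|\le a_0u$. Therefore

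$$\Lambda^{-1}=\exp\big(-\langle r,f-\theta_T\rangle-\tfrac12\|f-\theta_T\|^2\big)$$

lies between the two numbers $\exp(-(a\pm a_0)u-\frac12\|f-\theta_T\|^2)$, both of which are at most 1. By Step 1 and the proof of Proposition 1, under the law of $y$ weighted by $\Lambda$, the pair $(u,f)$ has on this face the measure $a^j\nu_F$ times the uniform distribution on $aF$.

Choose a continuous probability density $\psi$ with compact support in $(0,\infty)$. Independently of the data, draw $L$ from $\psi$, and let $T$ be a Poisson process on $(0,1)$ of rate $\rho L$. Let $g$ be a bounded continuous function of $u$, the signs and the knots on $[0,1]$. Apply (5.2) to the product of $\sqrt{2\pi}\,\psi(L)e^{L/2}L^{-(j+1)/2}$ with $g$, the latter evaluated at the scale-free variables. Rescaling, (5.3) and Proposition 4 give

$$E\sum_F\int g\,d\nu_F\ \to\ v_j\,Eg(U_j,s,t)\qquad\text{as }\rho\to\infty.$$

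We may sum over $j$, since the faces of dimension $j$ have weight at most $v_ja^j$ and $\Psi(a)<\infty$. For the same reason, the probability that $\hat\theta_T$ is interior to $a\mathscr B_T$ tends to 0. Also $\theta_T\to\theta$ in probability. Thus, for bounded continuous $\Phi\ge0$ on $L_2$, the expectation $E\Phi(\hat\theta)$ lies between the two numbers

$$\sum_{j\ge0}v_ja^j\,E\Big[\Phi(af_j)\exp\big(-(a\pm a_0)U_j-\tfrac12\|af_j-\theta\|^2\big)\Big]. \tag{5.6}$$

These are inequalities between finite measures, so they extend to indicators of Borel sets. The $j$th term is carried by step functions with exactly $j+1$ knots. This proves (i), where $a_0=0$, and the inequality in (ii).

Now let $j\to\infty$. By (5.4), $u\to\omega$ in probability under $M_j/I_j$. Since $L$ is $\chi^2_{j+3}$, we get $U_j\to0$ in probability. Given $u$ and the mark, the unmarked inner pieces are independently local extremes, each with probability

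$$\pi(u)=\tfrac12\big[1-\bar h(u)/h(u)\big].$$

From $\coth\omega=\omega$ we find $\bar h(\omega)=\omega(2-\omega^2)$. Hence $\pi(\omega)=(\omega^2-1)/2\in(0,1)$, and the proportion of local extremes of $f_j$ tends in probability to this value.

Under the same conditioning, $|Es_is_{i'}|\le|1-2\pi(u)|^{|i-i'|-1}$ for $i\ne i'$. So each partial sum of the signs has second moment $O(j)$, uniformly for $u$ near $\omega$. The partial sums have increments $\pm1$. By considering an arbitrarily large fixed number of equally spaced indices, we see that their maximal modulus is $o_P(j)$.

Write $d_i=\xi_i/\sum_{i'}\xi_{i'}$ with independent standard exponential variables $\xi_i$. By Kolmogorov's inequality, the partial sums of $s_i(\xi_i-1)$ are uniformly $O_P(\sqrt j)$. Therefore

$$\|f_j\|\le\max_{i\le p}|s_1d_1+\dots+s_id_i|\to0\quad\text{in probability.}$$

Both exponentials in (5.6) are at most 1 and tend in probability to $e^{-\|\theta\|^2/2}$. Together with (2.6), this proves (ii). It also shows that, for large $j$, the conditional law of $\hat\theta$ given $K=j+1$ is bounded by a constant multiple of the law of $af_j$. This gives (iii). □

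*Proof of Theorem 6.* Identify vectors in $\mathbf R^n$ with step functions on the grid $T=\{1/n,\dots,(n-1)/n\}$. Center the data, $m_0$ and the estimate, and multiply them by $\sqrt n/\sigma$. Call the results $y$, $\theta$ and $\hat\theta$. Then $y$ is $N(\theta,I)$ in $H_T$. With $\Delta=\hat\theta-\theta$, the risk of either estimate is $(\sigma^2/n)(1+E\|\Delta\|^2)$, and

$$\log\Lambda=\langle y-\theta,\Delta\rangle-\tfrac12\|\Delta\|^2. \tag{5.7}$$

PROOF OF (i). Here $\hat\theta$ is the projection of $y$ onto $a\mathscr B_T$, and $K\le N+1$. By Proposition 1, (2.2) and (2.5),

$$E[z^N\Lambda]\le\Psi(za)\le\exp\big(\tfrac32z^{2/3}D\big)\qquad\text{for }z>0. \tag{5.8}$$

This holds for every $\theta$. Under our assumption $\Lambda\ge1$, and Markov's inequality with $z=(j/D)^{3/2}$ gives the tail bound.

The projection is Lipschitz and has divergence $N$ almost everywhere. Stein's identity gives $E\langle y-\theta,\Delta\rangle=EN$. Since $\theta\in a\mathscr B_T$, we have $\|\Delta\|^2\le\langle y-\theta,\Delta\rangle$. Hence $E\|\Delta\|^2\le EN$, and $E\log\Lambda\ge\frac12EN$ by (5.7). Jensen's inequality in (5.8) with $z=e$ now yields $EN\le e^{2/3}D$.

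PROOF OF (ii). Write $K_a$ and $\Lambda_a$ for the quantities belonging to the projection onto $a\mathscr B_T$, where now $a\ge0$ varies. Clearly $\Lambda_a$ is nondecreasing in $a$. So is $K_a$, because the knot sets of $\hat m_\lambda$ decrease as $\lambda$ increases [Mammen and van de Geer (1997), Proposition 8(ii)]. With $\mu=\lambda/(\sigma\sqrt n)$, it follows that

$$\sup_{a\ge0}e^{K_a-\mu a}\Lambda_a\le\mu\int_0^\infty e^{K_a-\mu a}\Lambda_a\,da.$$

By the first inequality in (5.8), the expectation of the right-hand side is at most $e\sum_jj!\,v_j(e/\mu)^j$.

Let $R$ have density $re^{-r^2/2}$ on $(0,\infty)$. Then $ER^j\,E|Z|^{j+2}=(j+1)!$. So (2.3) and (2.5) give $j!\,v_j\le\omega^jER^j/j!$, and

$$E\sup_{a\ge0}e^{K_a-\mu a}\Lambda_a\le e\,Ee^{\beta R}\le e\,(1+\sqrt{2\pi}\,\beta)\,e^{\beta^2/2}. \tag{5.9}$$

Now let $\hat\theta$ be the penalized estimate, which minimizes $\|y-f\|^2+\mu\,\mathrm{TV}(f)$. It is the projection of $y$ onto $\hat a\mathscr B_T$, where $\hat a=\mathrm{TV}(\hat\theta)$. The expected number $d$ of its knots equals $E\langle y-\theta,\Delta\rangle$; this is the degrees of freedom formula of Tibshirani and Taylor (2011), after centering. By (5.7), (5.9) and Jensen's inequality,

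$$2d-\tfrac12E\|\Delta\|^2-\mu E\hat a\le1+\tfrac12\beta^2+\log(1+\sqrt{2\pi}\,\beta).$$

Optimality of $\hat\theta$ gives $2\langle y-\hat\theta,\Delta\rangle\ge\mu(\hat a-\mathrm{TV}(\theta))$. Hence

$$2d-\mu E\hat a\ge2E\|\Delta\|^2-\mu\,\mathrm{TV}(\theta).$$

Combining the last two displays with $\mu\,\mathrm{TV}(\theta)\le\lambda\tau/\sigma^2$ proves (ii). □

*Proof of Theorem 7.* The infimum is attained by the density proportional to $\sup_m\varphi_m$, so that $\mathscr R_n=\log\int\sup_m\varphi_m$ [Shtarkov (1987)]. For a polytope $P$ write $\mathcal W(P)=\sum_jv_j(P)$. Let $T$ be the grid of the last proof. Summing over $j$ in Proposition 1, we get $\mathscr R_n=\log\mathcal W(a\mathscr B_T)$, as in Mourtada (2023). Thus $\mathscr R_n\le\log\Psi(a)\le\frac32D$.

For the lower bound we use two known facts. The functional $\mathcal W$ is multiplicative over orthogonal sums [Hadwiger (1975)], which also gives the remark after the theorem. Further, $\log\mathcal W(P)\le v_1(P)$ [McMullen (1991)], where $v_1(P)=E\max_{f\in P}\langle\xi,f\rangle$ for a standard normal vector $\xi$.

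Let $T'\supset T$ be a finer grid, and let $\mathscr C$ be the projection of $\mathscr B_{T'}$ onto the orthogonal complement of $H_T$. Then $\mathscr B_{T'}\subset\mathscr B_T+\mathscr C$, so that

$$\log\mathcal W(a\mathscr B_{T'})\le\mathscr R_n+a\,v_1(\mathscr C).$$

The projection of $\chi_t$ is a centered step supported in the cell of $T$ which contains $t$. Hence $v_1(\mathscr C)$ is at most the expected maximal modulus of $n$ Brownian bridges of length $1/n$. A standard bridge satisfies $\Pr(\sup|B|>x)\le2e^{-2x^2}$, so this expectation is at most $C\sqrt{(\log n)/n}$ for an absolute constant $C$. Letting the mesh of $T'$ tend to 0 and using (2.2), we obtain

$$\log\Psi(a)-C\tau\sigma^{-1}\sqrt{\log n}\le\mathscr R_n\le\log\Psi(a).$$

The theorem now follows from (2.7). □
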